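\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\CTL}{\ensuremath{\mathbf{CTL}}}
\newcommand{\CTLs}{\ensuremath{\mathbf{CTL}^{*}}}
\newcommand{\ATL}{\ensuremath{\mathbf{ATL}}}
\newcommand{\ATLs}{\ensuremath{\mathbf{ATL}^{*}}}
\newcommand{\LTL}{\ensuremath{\mathbf{LTL}}}
\newcommand{\X}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\AU}{\forall\mathcal{U}}
\newcommand{\EU}{\exists\mathcal{U}}
\newcommand{\Ag}{\mathbb{AG}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\Sp}{\mathit{Sp}}
\newcommand{\last}{\mathit{last}}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\ar}{\longmapsto}

\begin{document}

\title{Complexity of Branching- and Alternating-Time\\
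  Temporal Logics with One Variable\\ and One Temporal Connective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We prove that satisfiability for each of \CTL, \CTLs, \ATL, and
  \ATLs\ (the last two with a fixed set of agents) reduces in
  polynomial time to satisfiability for its own formulas with one
  variable and with ``eventually'' as the only temporal connective.
  For \CTLs\ and \ATLs, the quantifiers in these formulas need only be
  nested to depth two, which is optimal. This strengthens a theorem of
  Rybakov and Shkatov, whose single-variable formulas use ``next'' and
  have unbounded depth. We also determine the complexity of the
  single-variable fragments of these logics for every choice among the
  standard temporal operators and, for \CTLs\ and \ATLs, under every
  bound on the number of variables and on quantifier depth.
\end{abstract}

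\section{Introduction}

The branching-time logics \CTL\ and \CTLs\ are standard languages for
specifying reactive programs, and the alternating-time logics \ATL\
and \ATLs~\cite{AHK02} play the same role for systems of interacting
agents. To find out whether a specification is consistent, one has to
solve a satisfiability problem. This problem is EXPTIME-complete for
\CTL~\cite{FL79,EH85} and \ATL~\cite{GD06,WLWW06}, and
2EXPTIME-complete for \CTLs~\cite{VS85,EJ99} and
\ATLs~\cite{Schewe08}. It is therefore natural to look for easier
fragments, by limiting the variables, the temporal connectives, or the
nesting of quantifiers.

Each of these restrictions has been studied. Rybakov and
Shkatov~\cite{RS18} proved that each of the four logics has a
polynomial-time, satisfiability-preserving translation into its
single-variable fragment; see also~\cite{RS22}
and~\cite[Section~4.4]{Ryb25}. With an unlimited supply of variables,
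fragments of \CTL\ and \CTLs\ with few operators were investigated by
Meier, Mundhenk, Thomas, and Vollmer~\cite{MMTV09}, and
L\"uck~\cite{Lueck18} classified the fragments of \CTL\ by operators
and depth. Also with unlimited variables, Goranko and
Vester~\cite{GV14} showed that \ATLs\ without nested quantifiers is
PSPACE-complete.

These results leave open what happens when a bound on variables is
combined with the other restrictions. For the linear-time logic \LTL,
the combination matters. Demri and Schnoebelen~\cite{DS02} showed that
single-variable formulas without ``next'' can be tested for
satisfiability in polynomial time, although either restriction alone
leaves the problem PSPACE-complete. Formulas without ``next'' are of
particular interest, since they do not depend on how many steps a
system takes to perform an action.

Our main result is that, for the four logics, nothing is gained in
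this way. \emph{Each of \CTL, \CTLs, \ATL, and \ATLs\ (the last two
  with a fixed set of agents) has a polynomial-time,
  satisfiability-preserving translation into its single-variable
  formulas whose only temporal connective is $\Diamond$
  (``eventually''). For \CTLs\ and \ATLs, these formulas can be taken
  to have quantifier depth two} (Theorems~\ref{thm:main-ctl}
and~\ref{thm:main-atl}). Depth two cannot be lowered, and for \CTL\
and \ATL\ with fixed agents no bound on depth is possible. If the
agents are part of the input, depth three is enough for
EXPTIME-hardness of \ATL\ with one variable and $\Diamond$
(Theorem~\ref{thm:agents}). We also find the complexity of the
remaining fragments obtained by choosing among the standard temporal
operators: with one variable for \CTL\ and \ATL\
(Theorems~\ref{thm:ctl} and~\ref{thm:atl}), and under arbitrary bounds
on variables and quantifier depth for \CTLs\ and \ATLs\
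(Theorem~\ref{thm:table}).

Let us explain why the technique of~\cite{RS18}, which develops that
of Halpern~\cite{Halpern95}, does not give these results. It
represents the truth of the $i$th variable at a state by a transition
to the root of the $i$th of a family of small models. Detecting the
transition takes a ``next'', and recognising the root takes a number
of nested quantifiers that grows with~$i$. If ``next'' is just
replaced by ``eventually'', a state appears to carry the labels of all
its descendants.

We deal with this in two ways. For \CTLs, we store information in the
set of numbers $k$ such that the variable changes its value exactly
$k$ times on some path from the current state. One quantifier suffices
to test whether $k$ belongs to this set. We show that conditions on
these sets can force a model to contain a strategy in a given game,
and then apply a lower bound of Alur, La Torre, and
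Madhusudan~\cite{ALM03} for games. For \CTL, we keep the outline
of~\cite{RS18}, but make the variable change its value at every
transition of the original model. A single step can then be detected
by any one of $\forall\Diamond$, $\AU$, and $\EU$.

Section~\ref{sec:ctl} recalls \CTL\ and \CTLs, and
Section~\ref{sec:ctl-fragments} contains the two constructions.
Section~\ref{sec:atl} recalls \ATL\ and \ATLs.
Section~\ref{sec:atl-fragments} transfers the results to these logics
and completes the classification. Section~\ref{sec:discussion}
discusses optimality and limitations.

\section{Branching-time temporal logics}
\label{sec:ctl}

State formulas $\vp$ and path formulas $\vt$ are given by
\[
  \vp ::= q \mid \bot \mid (\vp\to\vp) \mid \forall\vt, \qquad
  \vt ::= \vp \mid (\vt\to\vt) \mid \X\vt \mid \Diamond\vt \mid
  (\vt\U\vt),
\]
where $q$ ranges over the variables $p,p_1,p_2,\ldots$\,. The other
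Boolean connectives, $\Box\vt=\neg\Diamond\neg\vt$, and
$\exists\vt=\neg\forall\neg\vt$ are abbreviations. The
\CTLs-formulas are the state formulas, and the \LTL-formulas are the
path formulas without quantifiers. The \emph{depth} of a formula is
the maximal nesting of quantifiers in it.

A Kripke model $\M=(S,\ar,V)$ consists of a non-empty set of states, a
transition relation under which every state has a successor, and a
valuation assigning a set of states to each variable. A \emph{path} is
an infinite sequence $\pi[0]\ar\pi[1]\ar\cdots$, and a \emph{finite
  path} is a non-empty initial segment of a path. The suffix of $\pi$
starting at position $i$ is $\pi[i,\infty]$. Variables and Boolean
connectives are evaluated as usual, a state formula holds on $\pi$ if
it holds at $\pi[0]$, and
\begin{itemize}
\item $s\models\forall\vt$ iff $\pi\models\vt$ for every path $\pi$
  with $\pi[0]=s$;
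\item $\pi\models\X\vt$ iff $\pi[1,\infty]\models\vt$;
\item $\pi\models\Diamond\vt$ iff $\pi[i,\infty]\models\vt$ for some
  $i\geqslant0$;
\item $\pi\models\vt_1\U\vt_2$ iff, for some $i\geqslant0$, we have
  $\pi[i,\infty]\models\vt_2$ and $\pi[j,\infty]\models\vt_1$ for all
  $j<i$.
\end{itemize}
A state formula \emph{defines} the set of states where it holds, and
is \emph{satisfiable} if this set is non-empty in some model.

For non-empty $T\subseteq\{\X,\Diamond,\mathcal{U}\}$ and
$n,d\in\{1,2,\ldots,\omega\}$, let $\CTLs(T,n,d)$ be the set of
\CTLs-formulas with temporal connectives from $T$, at most $n$
variables, and depth at most $d$; here $\omega$ means no bound. By the
complexity of a set of formulas we mean that of its satisfiability
problem. Hardness refers to polynomial-time many-one reductions.

The \CTL-formulas are built from variables using Boolean connectives
and the five operators $\forall\X$, $\forall\Diamond$, $\forall\Box$,
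$\AU$, and $\EU$. The duals of the first three are $\exists\X$,
$\exists\Box$, and $\exists\Diamond$. For a non-empty set $O$ of the
five operators, $\CTL(O)$ consists of the formulas using only
operators from $O$. Note that $\AU$ expresses $\forall\Diamond$, that
$\EU$ expresses $\forall\Box$, and that $\Diamond$ is the only
temporal connective in $\CTL(\{\forall\Diamond,\forall\Box\})$.

\begin{fact}[L\"uck~{\cite[Section~3]{Lueck18}}]
  \label{fact:lueck}
  With an unlimited supply of variables, $\CTL(O)$ is
  {\rm PSPACE}-complete if $O\subseteq\{\forall\X,\forall\Diamond\}$
  or $O=\{\forall\Box\}$, and {\rm EXPTIME}-complete otherwise.
\end{fact}

A \emph{stuttering} of a sequence $w_0,w_1,\ldots$ is a sequence
$w_{g(0)},w_{g(1)},\ldots$, where $g\colon\mathbb{N}\to\mathbb{N}$ is
non-decreasing and onto. An \LTL-formula whose only temporal
connective is $\Diamond$ has the same truth value on a sequence of
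valuations as on any of its stutterings. Indeed, by induction on the
formula, it holds at position $i$ of the stuttering iff it holds at
position $g(i)$ of the sequence.

\section{Single-variable fragments of \CTLs\ and \CTL}
\label{sec:ctl-fragments}

We first treat \CTLs, by a reduction from games, and then \CTL, by a
direct translation.

A \emph{game} $G=(W,E,W_0,v_0,\lambda,\vt)$ consists of a finite
directed graph $(W,E)$ in which every vertex has an outgoing edge, a
set $W_0\subseteq W$ of vertices belonging to the first player, an
initial vertex $v_0$, a labelling $\lambda$ of vertices by finite sets
of variables, and an \LTL-formula $\vt$. A \emph{play} is a sequence
of consecutive edges starting at $v_0$. A finite play $h$ ends at the
vertex $\last(h)$, which is $v_0$ for the empty play $\Lambda$. A
\emph{strategy} assigns an edge leaving $\last(h)$ to every finite
play $h$ with $\last(h)\in W_0$. It is \emph{winning} if $\vt$ holds
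on the sequence of labels of every infinite play consistent with it.

\begin{fact}[Alur, La Torre, and Madhusudan~\cite{ALM03}]
  \label{fact:games}
  Deciding whether a game has a winning strategy is
  {\rm 2EXPTIME}-hard, even if $\vt$ is built from variables using
  only Boolean connectives, $\Diamond$, and $\Box$.
\end{fact}

Fix a game $G$ with $\vt$ of this form. We may assume that its graph
has no loops: otherwise, pass to $W\times\{0,1\}$ and let every edge
flip the second coordinate.

A \emph{change} on a finite or infinite path of a Kripke model is a
step between two states that disagree on $p$. The \emph{spectrum} of a
state $s$ is
\[
  \Sp(s)=\{k\in\mathbb{N} : \text{some infinite path from $s$ has
    exactly $k$ changes}\}.
\]
Concatenating paths, we see that
\begin{equation}
  \label{eq:shift}
  c+\Sp(t)\subseteq\Sp(s)\quad\text{if a finite path with $c$ changes
    leads from $s$ to $t$.}
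\end{equation}
Changes can be counted by nesting $\Diamond$, as is familiar from the
linear-time case~\cite{DS02}. Put
\[
  \gamma^+_0=p,\quad \gamma^-_0=\neg p,\quad
  \gamma^+_{k+1}=p\wedge\Diamond\gamma^-_k,\quad
  \gamma^-_{k+1}=\neg p\wedge\Diamond\gamma^+_k .
\]
By induction on $k$, the formula $\gamma_k=\gamma^+_k\vee\gamma^-_k$
holds exactly on the paths with at least $k$ changes. Hence
\[
  D_k=\exists(\gamma_k\wedge\neg\gamma_{k+1})
\]
holds at $s$ iff $k\in\Sp(s)$. This formula has depth one and length
linear in $k$.

We code the edges of $G$ by numbers with distinct pairwise sums, using
a standard quadratic construction (cf.~\cite{ET41}). Let
$E=\{e_0,\ldots,e_{m-1}\}$ and
\[
  L=4m^3,\qquad \ell(e_i)=L+i+2mi^2 .
\]
Then $\ell$ is injective, $L\leqslant\ell(e)<3L/2$ for every edge $e$,
and
\begin{equation}
  \label{eq:sidon}
  \ell(e)+\ell(f)=\ell(e')+\ell(f')\quad\text{implies}\quad
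  \{e,f\}=\{e',f'\}.
\end{equation}
Indeed, since $i+j<2m$, the number $\ell(e_i)+\ell(e_j)$ determines
both $i+j$ and $i^2+j^2$, and these determine $\{i,j\}$.

A \emph{menu at $v$} is a set consisting of one edge leaving $v$ if
$v\in W_0$, and the set of all edges leaving $v$ otherwise. Menus are
non-empty, there are at most $m$ of them, each determines its vertex,
and none is properly included in another.

Let $0\leqslant j<2L$ and let $X$ be a menu. A state $s$ has
\emph{type} $(j,X)$ if
\begin{itemize}
\item[(T1)] $\Sp(s)\cap[0,j+2L)=\{j\}\cup\{j+\ell(e):e\in X\}$;
\item[(T2)] $j+\ell(e)+\ell(f)\notin\Sp(s)$ whenever $e\in X$ and $f$
  is an edge that does not start where $e$ ends.
\end{itemize}
By (T1), a state has at most one type. Having type $(j,X)$ is
expressed by a conjunction $\tau_{j,X}$ of formulas $D_k$ and
$\neg D_k$ with $k<5L$. For $v\in W$, let $A_v$ be the disjunction of
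all $\tau_{j,X}$ such that $0\leqslant j<2L$ and $X$ is a menu at $v$.
Obtain $\vt^*$ from $\vt$ by replacing each variable $q$ with
$\bigvee\{A_v:q\in\lambda(v)\}$, and let
\[
  \vp_G=\forall\Bigl(A_{v_0}\wedge\Box\bigvee_{v\in W}A_v\wedge
  \bigl((\Box\Diamond p\wedge\Box\Diamond\neg p)\to\vt^*\bigr)\Bigr).
\]
This formula belongs to $\CTLs(\{\Diamond\},1,2)$ and is computable
from $G$ in polynomial time.

A model of $\vp_G$ may have paths that correspond to no play. What we
need is that every move offered by a menu can be followed along some
path.

\begin{lemma}
  \label{lem:move}
  Suppose that every state of a model has a type, that $s$ has type
  $(j,X)$, and that $e\in X$. Then there is a finite path
  $s=t_0\ar\cdots\ar t_r$ with $r\geqslant1$ such that
  \begin{enumerate}
  \item the types of $t_0,\ldots,t_{r-1}$ all have menu $X$;
  \item $t_r$ has a type $(j',X')$, where $X'$ is a menu at the end of
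    $e$;
  \item the path has $j+\ell(e)-j'$ changes.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $K=j+\ell(e)$. By (T1), some path $\pi$ from $s$ has exactly $K$
  changes. Let $c_i$ be the number of changes on
  $\pi[0],\ldots,\pi[i]$, and let $Q_i=c_i+\Sp(\pi[i])$. Then
  $Q_i\subseteq\Sp(s)$ by~\eqref{eq:shift}, and the path
  $\pi[i,\infty]$ shows that $K\in Q_i$. Let $(j_i,X_i)$ be the type
  of $\pi[i]$, and let $u_i=c_i+j_i$. By (T1) for $\pi[i]$,
  \begin{equation}
    \label{eq:window}
    Q_i\cap[0,u_i+2L)=\{u_i\}\cup\{u_i+\ell(f):f\in X_i\}.
  \end{equation}
  Thus $u_i$ is the least element of $Q_i$, and all other elements are
  at least $u_i+L$.

  We claim that $u_i\in\{j,K\}$. Since $u_i\in\Sp(s)$ and
  $u_i\leqslant K<j+2L$, condition (T1) for $s$ gives $u_i=j$ or
  $u_i=j+\ell(f)$ for some $f\in X$. In the second case,
  $K-u_i=\ell(e)-\ell(f)<L$. As $K\in Q_i$, this forces $u_i=K$.

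  Now $u_0=j<K$, while $u_i=K$ as soon as $c_i=K$. Let $r\geqslant1$
  be least with $u_r=K$, and take the path $\pi[0],\ldots,\pi[r]$.

  If $i<r$, then $u_i=j$, so~\eqref{eq:window} gives
  $j+\ell(f)\in\Sp(s)$ for all $f\in X_i$. By (T1) for $s$, we get
  $X_i\subseteq X$, and therefore $X_i=X$. This proves the first
  statement. For $f\in X_r$, equation~\eqref{eq:window} gives
  $j+\ell(e)+\ell(f)\in\Sp(s)$, so $f$ starts where $e$ ends, by (T2).
  This proves the second. The third holds since $c_r=K-j_r$.
\end{proof}

\begin{lemma}
  \label{lem:game}
  The game $G$ has a winning strategy if, and only if, $\vp_G$ is
  satisfiable.
\end{lemma}

\begin{proof}
  Suppose that $\sigma$ is a winning strategy, and let $H$ be the set
  of finite plays consistent with it. For $h\in H$, the set
  $X(h)=\{e:he\in H\}$ is a menu at $\last(h)$. Build a model with the
  states $(\Lambda,0)$ and $(he,j)$, for $he\in H$ and
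  $0\leqslant j<\ell(e)$, and with the transitions
  \[
    (h,j+1)\ar(h,j),\qquad (h,0)\ar(h,0),\qquad
    (h,0)\ar(he,\ell(e)-1)\ \text{ for } e\in X(h).
  \]
  Apart from the loops, this is a tree with root $(\Lambda,0)$. Make
  $p$ true at the even levels of the tree. Then every transition other
  than a loop is a change, so the paths with finitely many changes are
  those that end up in a loop. Hence
  \begin{equation}
    \label{eq:spectrum}
    \Sp((h,j))=\{j+\ell(f_1)+\cdots+\ell(f_r) :
    r\geqslant0,\ hf_1\ldots f_r\in H\}.
  \end{equation}

  We check that $(h,j)$ has type $(j,X(h))$. Condition (T1) holds
  because a sum of two or more codes is at least $2L$. For (T2),
  suppose that $e\in X(h)$ and that $j+\ell(e)+\ell(f)$ has the form
  shown in~\eqref{eq:spectrum}. As
  $2L\leqslant\ell(e)+\ell(f)<3L$, we have $r=2$, and
  $\{e,f\}=\{f_1,f_2\}$ by~\eqref{eq:sidon}. The edge $e$ starts at
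  $\last(h)$, whereas $f_2$ does not, since $f_1$ is not a loop. So
  $e=f_1$ and $f=f_2$, and $f$ starts where $e$ ends.

  Consequently, $A_v$ holds at $(h,j)$ iff $v=\last(h)$. This gives
  the first two conjuncts of $\vp_G$ on every path from the root. If
  such a path satisfies $\Box\Diamond p\wedge\Box\Diamond\neg p$, it
  stays in no loop forever. The vertices $\last(h)$ read along it then
  form a stuttering of the sequence of vertices of an infinite play
  consistent with $\sigma$. That play satisfies $\vt$, so the path
  satisfies $\vt^*$. Thus $\vp_G$ holds at the root.

  Conversely, suppose that $\vp_G$ holds at a state $s_\Lambda$ of
  some model. Discard the states not reachable from $s_\Lambda$. Then
  every state has a type, and the menu of $s_\Lambda$ is a menu at
  $v_0$. By recursion, we define a strategy $\sigma$ and, for each
  finite play $h$ consistent with it, a state $s_h$ whose menu $X(h)$
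  is a menu at $\last(h)$. Given $s_h$, let $\sigma(h)$ be the only
  element of $X(h)$ if $\last(h)\in W_0$. Whether or not
  $\last(h)\in W_0$, the consistent extensions of $h$ by one edge are
  the plays $he$ with $e\in X(h)$. For each of them, apply
  Lemma~\ref{lem:move} to $s_h$ and $e$, and let $s_{he}$ be the last
  state of the resulting finite path. On other plays, $\sigma$ is
  arbitrary.

  Let $f_1f_2\ldots$ be an infinite play consistent with $\sigma$.
  Joining the finite paths chosen for its moves, we obtain a path
  $\pi$ from $s_\Lambda$. Let $j_k$ be the first component of the type
  of $s_{f_1\ldots f_k}$. By the third statement of
  Lemma~\ref{lem:move}, the first $k$ pieces of $\pi$ contain
  \[
    j_0+\ell(f_1)+\cdots+\ell(f_k)-j_k>(k-2)L
  \]
  changes. So $\pi$ has infinitely many changes, and therefore
  satisfies $\vt^*$. By the other two statements, the vertices of the
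  menus along $\pi$ form a stuttering of the sequence of vertices of
  the play. Hence the play satisfies $\vt$, and $\sigma$ is winning.
\end{proof}

Lemma~\ref{lem:game}, Fact~\ref{fact:games}, and the 2EXPTIME upper
bound for \CTLs~\cite{EJ99} yield the following.

\begin{theorem}
  \label{thm:ctlstar}
  Satisfiability is {\rm 2EXPTIME}-complete for \CTLs-formulas that
  have one variable, depth at most two, and no temporal connective
  other than $\Diamond$.
\end{theorem}

We now turn to \CTL. Let $O\ne\{\forall\Box\}$ be a non-empty set of
operators, and let $\vp\in\CTL(O)$ have its variables among
$p_1,\ldots,p_n$. We translate $\vp$ into a single-variable formula of
the same fragment. As in~\cite{RS18}, we confine evaluation to a part
of the model and substitute formulas for the variables. Given formulas
$\mu,B_1,\ldots,B_n$, to be chosen below, let $p_i'=B_i$, let
$\cdot'$ commute with the Boolean connectives, and put
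\begin{align*}
  (\forall\X\psi)'&=\forall\X(\mu\to\psi'), &
  (\forall(\psi\U\xi))'&=\forall(\psi'\U(\mu\to\xi')),\\
  (\forall\Diamond\psi)'&=\forall\Diamond(\mu\to\psi'), &
  (\exists(\psi\U\xi))'&=\exists((\mu\wedge\psi')\U(\mu\wedge\xi')),\\
  (\forall\Box\psi)'&=\forall\Box(\mu\to\psi').
\end{align*}
Suppose that $\mu$ defines a non-empty set $Z$ in a model $\N$. Form
the model $\N^\mu$ by restricting $\N$ to $Z$, adding a loop at each
state left without a successor, and making $p_i$ true where $B_i$
holds in $\N$.

\begin{lemma}
  \label{lem:rel}
  Let $z\in Z$ and $\eta\in\CTL(O)$. If $\forall\Box\in O$, assume
  that no transition of $\N$ enters $Z$ from outside. Assume also one
  of the following:
  \begin{itemize}
  \item[\rm(a)] every state of $Z$ has a successor in $Z$;
  \item[\rm(b)] $O\subseteq\{\forall\Box,\EU\}$;
  \item[\rm(c)] $O=\{\forall\X\}$, and every state of $Z$ reachable
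    from $z$ in fewer steps than the depth of $\eta$ has a successor
    in $Z$.
  \end{itemize}
  Then $\N,z\models\eta'$ if, and only if, $\N^\mu,z\models\eta$.
\end{lemma}

\begin{proof}
  We use induction on $\eta$. The cases of variables and Boolean
  connectives are immediate. For the operators, observe that, at the
  state $z$ of $\N$,
  \begin{itemize}
  \item $(\forall\X\psi)'$ fails iff $\psi'$ fails at a successor of
    $z$ in $Z$;
  \item $(\forall\Diamond\psi)'$ fails iff $\psi'$ fails throughout
    some path from $z$ lying in $Z$;
  \item $(\forall(\psi\U\xi))'$ fails iff $\xi'$ fails throughout some
    path from $z$ lying in $Z$ that is either infinite, or finite with
    $\psi'$ false at its last state;
  \item $(\exists(\psi\U\xi))'$ holds iff some finite path from $z$
    lying in $Z$ has $\xi'$ true at its last state and $\psi'$ true at
    the earlier ones;
  \item $(\forall\Box\psi)'$ fails iff some finite path leads from $z$
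    to a state of $Z$ where $\psi'$ fails; such a path lies in $Z$, as
    no transition enters $Z$ from outside.
  \end{itemize}
  Under (a), no loops are added. By the inductive hypothesis, the
  listed conditions are then those for the untranslated formulas in
  $\N^\mu$. Under (b), only the last two conditions are needed, and
  added loops do not affect them. Under (c), only the first is needed;
  no loop is added at $z$, and (c) holds for $\psi$ at each successor
  of $z$ in $Z$.
\end{proof}

Given a model $\M=(S,\ar,V)$, we define a model $\M^+$ for the single
variable~$p$. It has the following states and transitions:
\begin{itemize}
\item \emph{main} states $(s,\ve)\in S\times\{0,1\}$, with
  $(s,\ve)\ar(t,1-\ve)$ whenever $s\ar t$;
\item a state $b$, with $b\ar b$;
\item a chain $c_{2n+1}\ar\cdots\ar c_1\ar c_0$, with $c_0\ar c_0$;
\item \emph{roots} $r_1,\ldots,r_{n+1}$, with $r_i\ar b$ and
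  $r_i\ar c_{2i-1}$;
\item a transition $(s,\ve)\ar r_i$ whenever $i=n+1$, or
  $i\leqslant n$ and $s\in V(p_i)$.
\end{itemize}
The variable $p$ is true at the states $(s,0)$, at the roots, and at
the $c_k$ with $k$ even. Roots attached to a sink and an alternating
chain come from~\cite{RS18}; see also~\cite{Halpern95,ChR03}. Here,
however, $p$ alternates on the main states too, and only $b$ and $c_0$
have loops.

We need formulas $\mu$, $\rho$, and $F_0,\ldots,F_n$ such that, in
every model $\M^+$,
\begin{equation}
  \label{eq:roles}
  \begin{gathered}
    \text{$\mu$ defines the main states,\quad $\rho$ defines the
      roots,}\\
    r_j\models F_i\ \text{ iff }\ j\leqslant i .
  \end{gathered}
\end{equation}
For $1\leqslant i\leqslant n$, the formula
$R_i=\rho\wedge F_i\wedge\neg F_{i-1}$ then defines $\{r_i\}$. We
choose these formulas, the $B_i$, and a guard $\Theta$ according to
three cases, which cover all $O\ne\{\forall\Box\}$.

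\smallskip\noindent
\emph{Case 1: $O$ contains $\forall\Diamond$ or $\AU$.} Write
$p^{(k)}$ for $p$ if $k$ is even and for $\neg p$ otherwise. Put
\begin{gather*}
  \mu=\exists\Box(\neg\exists\Box p\wedge\neg\exists\Box\neg p),\qquad
  \kappa=\forall\Diamond\exists\Box p,\qquad
  \rho=p\wedge\neg\mu\wedge\neg\kappa,\\
  \chi_0=\exists\Box p,\qquad
  \chi_{k+1}=\exists\Box\bigl(\kappa\wedge(\chi_k\vee p^{(k+1)})\bigr),\\
  F_0=\bot,\qquad
  F_i=\exists\Box(\rho\vee\chi_{2i-1})\quad(i\geqslant1),\\
  B_i=\exists\Box\bigl((\mu\wedge p)\vee R_i\vee\exists\Box\neg p\bigr)
  \vee
  \exists\Box\bigl((\mu\wedge\neg p)\vee R_i\vee\exists\Box\neg p\bigr).
\end{gather*}
Let $\Theta=\forall\Box(\exists\Diamond\mu\to\mu)$ if
$\forall\Box\in O$, and $\Theta=\top$ otherwise.

\smallskip\noindent
\emph{Case 2: $\forall\X\in O\subseteq\{\forall\X,\forall\Box,\EU\}$.}
Put
\begin{gather*}
  \rho=p\wedge\exists\X(\neg p\wedge\exists\X\neg p),\qquad
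  \mu=\exists\X\rho,\\
  F_i=(\exists\X)^{2i+1}p,\qquad B_i=\exists\X R_i .
\end{gather*}
If $O=\{\forall\X\}$, let
$\Theta=\bigwedge_{k<d}(\forall\X)^k(\mu\to\exists\X\mu)$, where $d$
is the depth of $\vp$. Otherwise, let
$\Theta=\forall\Box(\exists\X\mu\leftrightarrow\mu)$.

\smallskip\noindent
\emph{Case 3: $\EU\in O\subseteq\{\forall\Box,\EU\}$.} Put
\begin{gather*}
  \beta=\exists\Diamond\forall\Box\neg p,\qquad
  \mu=\exists\Diamond(\neg p\wedge\beta\wedge\exists\Diamond p),\qquad
  \rho=p\wedge\beta\wedge\neg\mu,\\
  \zeta_0=p,\qquad
  \zeta_{k+1}=p\wedge\exists\Diamond(\neg p\wedge\exists\Diamond\zeta_k),
  \qquad F_i=\neg\zeta_{i+1},\\
  B_i=\exists((\mu\wedge p)\U R_i)\vee\exists((\mu\wedge\neg p)\U R_i),
  \qquad \Theta=\forall\Box(\exists\Diamond\mu\to\mu).
\end{gather*}

\begin{lemma}
  \label{lem:roots}
  In each case, \eqref{eq:roles} holds, and
  $\M^+,(s,\ve)\models B_i$ if, and only if, $s\in V(p_i)$.
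\end{lemma}

\begin{proof}
  For the second claim, we must show that a main state $x$ satisfies
  $B_i$ iff $x\ar r_i$.

  \emph{Case 1.} The only infinite paths without changes are the loops
  at $c_0$ and $b$. So $\exists\Box p$ defines $\{c_0\}$ and
  $\exists\Box\neg p$ defines $\{b\}$. The states with a path avoiding
  both are the main states, and the states all of whose paths reach
  $c_0$ are the $c_k$. Hence $\mu$, $\kappa$, and $\rho$ define the
  main states, the chain, and the roots.

  By induction, $\chi_k$ defines $\{c_0,\ldots,c_k\}$ for
  $k\leqslant2n+1$. Indeed, the argument of $\exists\Box$ in
  $\chi_{k+1}$ holds at $c_0,\ldots,c_{k+1}$ and fails off the chain.
  It also fails at $c_{k+2}$, if that state exists, and the path from
  any higher state of the chain passes through $c_{k+2}$. Since
  $\rho\vee\chi_{2i-1}$ fails at $b$, it follows that $r_j\models F_i$
  iff $c_{2j-1}\models\chi_{2i-1}$, that is, iff $j\leqslant i$.

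  If $x\ar r_i$, then the path $x,r_i,b,b,\ldots$ witnesses the
  disjunct of $B_i$ that matches the value of $p$ at $x$. Conversely,
  only that disjunct can hold at $x$. The second state of a path
  witnessing it cannot be main, since the main successors of $x$
  disagree with $x$ on $p$. So it is a root, and must be $r_i$.

  \emph{Case 2.} The only transition between states falsifying $p$ is
  $b\ar b$, so $\rho$ defines the roots. Their predecessors are
  exactly the main states, which $\mu$ therefore defines. After $2i+1$
  steps, a path from $r_j$ is at $b$ or at $c_k$, where
  $k=\max(2j-2i-1,0)$. This $k$ is even iff $j\leqslant i$. The claim
  about $B_i$ is immediate.

  \emph{Case 3.} The formula $\forall\Box\neg p$ defines $\{b\}$, so
  $\beta$ defines the complement of the chain. Thus
  $\neg p\wedge\beta\wedge\exists\Diamond p$ defines the states
  $(s,1)$, and the claims about $\mu$ and $\rho$ follow. A state
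  satisfying $p$ satisfies $\zeta_k$ iff some finite path from it has
  at least $2k$ changes. The greatest number of changes on a path from
  $r_j$ is $2j$, which gives the claim about $F_i$. If $x\ar r_i$,
  this transition witnesses the disjunct of $B_i$ that matches $x$.
  Conversely, as in Case~1, the second state of a witnessing path is
  not main. It falsifies $\mu$, and so must satisfy $R_i$.
\end{proof}

Finally, let
\[
  \vp^*=\mu\wedge\Theta\wedge\vp' .
\]
After expressing $\forall\Diamond$ by $\AU$ and $\forall\Box$ by $\EU$
where necessary, this is a single-variable formula of $\CTL(O)$. Each
$B_i$ has length linear in $n$, and $\vp^*$ is computable in
polynomial time.

\begin{lemma}
  \label{lem:ctl}
  The formulas $\vp$ and $\vp^*$ are equisatisfiable.
\end{lemma}

\begin{proof}
  Suppose that $\M,s\models\vp$. In $\M^+$, the formula $\mu$ defines
  the main states. Each of them has a main successor, and no other
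  state has one. Hence $\mu\wedge\Theta$ holds at $(s,0)$, and
  Lemma~\ref{lem:rel} applies under (a). By Lemma~\ref{lem:roots}, the
  projection $(t,\ve)\mapsto t$ is a bisimulation between $(\M^+)^\mu$
  and $\M$. So $(\M^+)^\mu,(s,0)\models\vp$, and therefore
  $\M^+,(s,0)\models\vp'$.

  Conversely, suppose that $\N,z\models\vp^*$, with all states
  reachable from $z$. Then $z$ belongs to the set $Z$ defined by
  $\mu$. If $\forall\Box\in O$, then $\Theta$ ensures that no
  transition enters $Z$ from outside. In Case~1, condition (a) holds
  because $\mu$ begins with $\exists\Box$, so a path witnessing $\mu$
  lies in $Z$. In Case~2, $\Theta$ gives (c) if $O=\{\forall\X\}$, and
  (a) otherwise. In Case~3, we have (b). By Lemma~\ref{lem:rel},
  $\N^\mu,z\models\vp$.
\end{proof}

\begin{theorem}
  \label{thm:ctl}
  Let $O$ be a non-empty set of \CTL\ operators. The single-variable
  fragment of $\CTL(O)$ is {\rm PSPACE}-complete if
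  $O\subseteq\{\forall\X,\forall\Diamond\}$ or $O=\{\forall\Box\}$,
  and {\rm EXPTIME}-complete otherwise. In particular, it is
  {\rm EXPTIME}-complete for each of
  $\{\forall\Diamond,\forall\Box\}$, $\{\AU\}$, and $\{\EU\}$.
\end{theorem}

\begin{proof}
  For $O\ne\{\forall\Box\}$, combine Lemma~\ref{lem:ctl} with
  Fact~\ref{fact:lueck}. The fragment $\CTL(\{\forall\Box\})$ is a
  notational variant of the modal logic $\mathbf{S4}$, whose
  single-variable fragment is PSPACE-complete~\cite{Halpern95,ChR03}.
\end{proof}

\begin{theorem}
  \label{thm:main-ctl}
  For each of \CTL\ and \CTLs, one can compute in polynomial time,
  from any formula of the logic, an equisatisfiable formula of the
  same logic with one variable and no temporal connective other than
  $\Diamond$. For \CTLs, the computed formula has depth at most two.
\end{theorem}

\begin{proof}
  Satisfiability is in EXPTIME for \CTL~\cite{EH85} and in 2EXPTIME
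  for \CTLs~\cite{EJ99}. By Theorems~\ref{thm:ctl}
  and~\ref{thm:ctlstar}, the target fragments are hard for these
  classes under polynomial-time many-one reductions.
\end{proof}

\section{Alternating-time temporal logics}
\label{sec:atl}

Let $\Ag$ be a finite non-empty set of agents. It is fixed everywhere
except in Theorem~\ref{thm:agents}. The language of \ATLs\ has, in
place of $\forall$, a quantifier $\coal{C}$ for each coalition
$C\subseteq\Ag$. Depth and the fragments $\ATLs(T,n,d)$ are defined as
before. The \ATL-formulas are built using Boolean connectives and the
operators $\coal{C}\X$, $\coal{C}\Diamond$, $\coal{C}\Box$, and
$\coal{C}\mathcal{U}$. For non-empty
$T\subseteq\{\X,\Diamond,\Box,\mathcal{U}\}$, the fragment $\ATL(T)$
allows those operators whose connective is in $T$, with arbitrary
coalitions.

A \emph{game form} over a set $\Omega$ gives each agent a non-empty
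set of actions and assigns an outcome in $\Omega$ to each profile,
that is, to each choice of actions by all the agents. A coalition $C$
\emph{forces} $Y\subseteq\Omega$ if its members can choose actions so
that the outcome is in $Y$ whatever the others choose. A
\emph{concurrent game model} consists of a non-empty set $S$ of
states, a valuation, and a game form over $S$ at each state. Its
\emph{underlying} Kripke model has $s\ar t$ iff $t$ is an outcome at
$s$.

A strategy of an agent assigns to each finite path an action of that
agent at its last state. A path $\pi$ is compatible with strategies of
the members of $C$ if each $\pi[i+1]$ is the outcome at $\pi[i]$ of a
profile extending the actions that they assign to
$\pi[0],\ldots,\pi[i]$. The formula $\coal{C}\vt$ holds at $s$ if the
members of $C$ have strategies such that $\vt$ holds on every
compatible path from $s$. The other clauses are as in
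Section~\ref{sec:ctl}.

\section{Finite-variable fragments of \ATLs\ and \ATL}
\label{sec:atl-fragments}

The quantifiers $\coal{\varnothing}$ and $\coal{\Ag}$ act as $\forall$
and $\exists$ over the underlying Kripke model. Every Kripke model
underlies a concurrent game model, in which one agent picks the
successor. We may therefore read $\forall$ and $\exists$ as
$\coal{\varnothing}$ and $\coal{\Ag}$ without affecting
satisfiability. In this way, $\CTLs(T,n,d)$ becomes a part of
$\ATLs(T,n,d)$, and, by duality,
$\CTL(\{\forall\Diamond,\forall\Box\})$ becomes a part of both
$\ATL(\{\Diamond\})$ and $\ATL(\{\Box\})$.

\begin{theorem}
  \label{thm:main-atl}
  Fix a set of agents. For each of \ATL\ and \ATLs, one can compute in
  polynomial time, from any formula of the logic, an equisatisfiable
  formula of the same logic with one variable and no temporal
  connective other than $\Diamond$. For \ATLs, the computed formula
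  has depth at most two.
\end{theorem}

\begin{proof}
  Satisfiability is in EXPTIME for \ATL~\cite{GD06} and in 2EXPTIME
  for \ATLs~\cite{Schewe08}. By Theorems~\ref{thm:ctl}
  and~\ref{thm:ctlstar}, the single-variable fragment of
  $\ATL(\{\Diamond\})$ and the fragment $\ATLs(\{\Diamond\},1,2)$ are
  hard for these classes.
\end{proof}

To complete the classification, we need upper bounds for formulas of
depth one and for formulas using only $\X$. They rest on a known
criterion from coalition logic~\cite{Pauly02,GD06}. We include its
proof, a version of the voting construction of~\cite{GD06}.

\begin{lemma}
  \label{lem:forms}
  Let $I$ and $J$ be disjoint finite sets. Let $C_i\subseteq\Ag$ and
  $Y_i\subseteq\Omega$ for $i\in I\cup J$, with $C_j\ne\Ag$ for
  $j\in J$. The following are equivalent:
  \begin{enumerate}
  \item in some game form over $\Omega$, $C_i$ forces $Y_i$ for every
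    $i\in I$ and for no $i\in J$;
  \item whenever $I'\subseteq I$ indexes pairwise disjoint coalitions,
    the set $Y(I')=\Omega\cap\bigcap_{i\in I'}Y_i$ is non-empty, and
    so is $Y(I')\setminus Y_j$ for every $j\in J$ with
    $\bigcup_{i\in I'}C_i\subseteq C_j$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Assume the first condition. Disjoint coalitions can combine their
  actions, so every coalition including $\bigcup_{i\in I'}C_i$ forces
  $Y(I')$. The second condition follows, since forced sets are
  non-empty and their supersets are forced.

  Assume the second condition. It remains true if we add to $J$ an
  index with $C_j=\varnothing$ and $Y_j=\varnothing$, so we may take
  $J$ to be the set of residues modulo some $r\geqslant1$. An action
  consists of a vote from $I\cup\{*\}$ and a residue. Given a profile,
  let $j$ be the sum of the residues, and let $I'$ consist of those
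  $i\in I$ for which all members of $C_i$ vote $i$. These coalitions
  are pairwise disjoint. Choose the outcome in $Y(I')$, and outside
  $Y_j$ if $\bigcup_{i\in I'}C_i\subseteq C_j$. For $i\in I$, the
  coalition $C_i$ forces $Y_i$ by voting $i$. For $j\in J$, whatever
  $C_j$ does, the other agents can vote $*$ and make the sum equal to
  $j$, which puts the outcome outside $Y_j$.
\end{proof}

The requirement that $\Ag$ not force $Y$ is the same as the
requirement that $\varnothing$ force $\Omega\setminus Y$, so the
restriction $C_j\ne\Ag$ is harmless. It is also enough to consider the
sets $I'$ containing all $i\in I$ with $C_i=\varnothing$, and these
have at most $|\Ag|$ further elements. Thus, for fixed $\Ag$, the
existence of a game form meeting given requirements amounts to
polynomially many \emph{tests}. Each test asks whether an intersection
of some of the sets $Y_i$ and their complements, using each index at
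most once, is non-empty. The tests can be listed in polynomial time.

The PSPACE bound in the next lemma is due to Goranko and
Vester~\cite{GV14}.

\begin{lemma}
  \label{lem:flat}
  The fragment $\ATLs(T,n,1)$ is in {\rm PSPACE}. It is in {\rm NP} if
  satisfiability of \LTL-formulas with connectives from $T$ and at
  most $n$ variables is in {\rm NP}.
\end{lemma}

\begin{proof}
  A formula of the fragment is a Boolean combination of variables and
  formulas $\coal{C_i}\vt_i$, where the $\vt_i$ are \LTL-formulas.
  Guess truth values for these components that make the formula true.
  Let $\Omega$ consist of the infinite sequences of valuations that
  begin with the guessed valuation, and let $Y_i$ consist of those
  satisfying $\vt_i$.

  The guess is realised at some state iff there is a game form over
  $\Omega$ in which $C_i$ forces $Y_i$ exactly when $\coal{C_i}\vt_i$
  was guessed true. Given a state, take strategies as actions, and the
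  valuations along the resulting path as the outcome. This works
  because every path compatible with strategies of a coalition results
  from some strategies of the other agents. Given a game form, place
  it at a new state and let each profile lead to a separate infinite
  chain that spells out the rest of its outcome.

  Each test provided by Lemma~\ref{lem:forms} is now an \LTL\
  satisfiability question with the same connectives and variables, and
  we accept if all the answers are positive. Both claims follow, as
  \LTL\ is in PSPACE~\cite{SC85}.
\end{proof}

\begin{lemma}
  \label{lem:next}
  The fragment $\ATLs(\{\X\},\omega,\omega)$ is in {\rm PSPACE}.
\end{lemma}

\begin{proof}
  We give an alternating polynomial-time procedure. If $\X$ does not
  occur in the current formula $\vp$, erase the quantifiers and guess
  a satisfying assignment. Otherwise, call an occurrence of a
  subformula \emph{outer} if it is not in the scope of $\X$. Guess
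  truth values, making $\vp$ true, for the variables and for all outer
  occurrences $\coal{C_i}\vt_i$. Each $\vt_i$ is a Boolean combination
  of variables, quantified formulas, and formulas beginning with $\X$.
  Obtain $\vt_i^-$ by replacing components of the first two kinds with
  their guessed values and deleting the initial $\X$ from the others.
  Let $\psi_i=\coal{C_i}\vt_i^-$.

  Suppose that the values used in forming $\vt_i^-$ are correct at a
  state $s$. Then a path $\pi$ from $s$ satisfies $\vt_i$ iff
  $\pi[1,\infty]\models\vt_i^-$. A strategy from $s$ amounts to an
  action at $s$ and a strategy from each successor, so
  $\coal{C_i}\vt_i$ and $\coal{C_i}\X\psi_i$ agree at $s$. By
  induction on nesting, the whole guess is thus correct at a state
  with the guessed valuation iff each $\coal{C_i}\X\psi_i$ has there
  the value guessed for $\coal{C_i}\vt_i$.

  Let $\Omega$ contain one pointed model for each satisfiable
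  combination of truth values of the $\psi_i$, and let $Y_i$ consist
  of those satisfying $\psi_i$. A state as described exists iff there
  is a game form over $\Omega$ in which $C_i$ forces $Y_i$ exactly as
  guessed. In one direction, replace the successors of the state with
  their representatives in $\Omega$. In the other, add a new state to
  the disjoint union of the models in $\Omega$. Each test provided by
  Lemma~\ref{lem:forms} asks whether a conjunction of formulas
  $\psi_i$ and $\neg\psi_i$ is satisfiable. Choose a test universally
  and continue with that conjunction.

  Each round reduces the nesting of $\X$. The $\psi_i$ are formed from
  disjoint parts of $\vp$, so the number of occurrences of quantifiers
  and variables never grows, and a round adds a number of symbols at
  most linear in it. The procedure therefore runs in polynomial time.
\end{proof}

\begin{theorem}
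  \label{thm:table}
  Fix a set of agents. Let $T\subseteq\{\X,\Diamond,\mathcal{U}\}$ be
  non-empty, and let $n,d\in\{1,2,\ldots,\omega\}$. Both
  $\CTLs(T,n,d)$ and $\ATLs(T,n,d)$ are complete for the class shown
  below.
  \begin{center}
    \upshape
    \begin{tabular}{l|ccc}
      $T$ & $d=1$, $n=1$ & $d=1$, $n\geqslant2$ & $d\geqslant2$\\
      \hline
      $\{\X\}$ & NP & NP & PSPACE\\
      $\{\Diamond\}$ & NP & NP & 2EXPTIME\\
      $\{\mathcal{U}\}$, $\{\Diamond,\mathcal{U}\}$
        & NP & PSPACE & 2EXPTIME\\
      all others & PSPACE & PSPACE & 2EXPTIME
    \end{tabular}
  \end{center}
\end{theorem}

\begin{proof}
  It suffices to prove the lower bounds for \CTLs\ and the upper
  bounds for \ATLs. The 2EXPTIME entries follow from
  Theorem~\ref{thm:ctlstar} and~\cite{Schewe08}, since $\mathcal{U}$
  expresses $\Diamond$.

  For $T=\{\X\}$ and $d\geqslant2$, the upper bound is
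  Lemma~\ref{lem:next}. For the lower bound, take a closed prenex
  quantified Boolean formula with variables $x_1,\ldots,x_k$,
  quantified in this order, and matrix $\alpha$. Consider
  \[
    \forall\Bigl(\alpha[x_1/\X p,\ldots,x_k/\X^kp]\wedge
    \bigwedge_{x_i\text{ universal}}
    \X^{i-1}(\exists\X p\wedge\exists\X\neg p)\Bigr).
  \]
  The tree of a winning strategy of the existential player, with loops
  at the leaves, is a model of this formula. Conversely, a model gives
  a winning strategy: follow the opponent's choices by suitable
  transitions, and read one's own choices off arbitrary successors.
  This proves PSPACE-hardness.

  For $d=1$, we use the following results on \LTL\
  satisfiability~\cite{SC85,DS02}. It is in NP with $\X$ alone or
  $\Diamond$ alone, and in P with $\mathcal{U}$ and one variable. It
  is PSPACE-hard with $\mathcal{U}$ and two variables, and with $\X$,
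  $\Diamond$, and one variable. The upper bounds now follow from
  Lemma~\ref{lem:flat}. The PSPACE lower bounds follow since an
  \LTL-formula $\vt$ is satisfiable iff $\exists\vt$ is.

  For NP-hardness, replace each variable $x_i$ of a Boolean formula in
  $x_1,\ldots,x_k$ with $\forall\X^ip$ if $\X\in T$, and with $D_i$
  otherwise. Either family takes all combinations of truth values.
  This is clear for the first. For the second, take a chain
  $s_0\ar\cdots\ar s_{k+1}$ along which $p$ alternates, with loops at
  $s_{k+1}$ and at those $s_i$ for which $D_i$ is to hold at $s_0$.
\end{proof}

\begin{theorem}
  \label{thm:atl}
  For a fixed set of agents, the single-variable fragment of $\ATL(T)$
  is {\rm PSPACE}-complete if $T=\{\X\}$, and {\rm EXPTIME}-complete
  for every other non-empty $T$.
\end{theorem}

\begin{proof}
  The lower bounds follow from Theorem~\ref{thm:ctl} for the sets
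  $\{\forall\X\}$, $\{\forall\Diamond,\forall\Box\}$, and $\{\AU\}$.
  The upper bounds follow from Lemma~\ref{lem:next} and~\cite{GD06}.
\end{proof}

When the agents are not fixed, they can take over the role of
variables, and depth can be bounded for \ATL\ as well.

\begin{theorem}
  \label{thm:agents}
  If the set of agents is part of the input, satisfiability is
  {\rm EXPTIME}-complete for single-variable formulas of
  $\ATL(\{\Diamond\})$ of depth at most three.
\end{theorem}

\begin{proof}
  The upper bound holds for all of \ATL~\cite{WLWW06}. For the lower
  bound, we use Fact~\ref{fact:lueck} and start from
  $\vp\in\CTL(\{\forall\Diamond,\forall\Box\})$. We may assume that
  $\vp$ has depth at most two: working from the inside out, replace
  each subformula $\psi$ beginning with an operator by a new variable
  $q$, and add the conjunct $\forall\Box(q\leftrightarrow\psi)$. Let
  $p_1,\ldots,p_n$ be the variables of $\vp$, let
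  $\Ag=\{0,\ldots,n\}$, and form $\vp'$ using
  \[
    \mu=\exists\Diamond p\wedge\exists\Diamond\neg p,\qquad
    B_i=\coal{\{i\}}\Diamond p\wedge\coal{\{i\}}\Diamond\neg p .
  \]
  The formula
  $\vp^\dagger=\mu\wedge\forall\Box(\mu\to\exists\Box\mu)\wedge\vp'$
  has the required form. Lemma~\ref{lem:rel} depends only on the sets
  defined by $\mu$ and the $B_i$, so it applies to the Kripke model
  underlying a concurrent game model.

  Suppose that $\vp^\dagger$ holds at a state from which all states
  are reachable. Its second conjunct gives condition (a), and every
  predecessor of a state satisfying $\mu$ satisfies $\mu$. By
  Lemma~\ref{lem:rel}, $\vp$ is satisfiable.

  Conversely, let $\M,s\models\vp$, where $\M=(S,\ar,V)$. Take the
  states $(t,\ve)\in S\times\{0,1\}$ and two absorbing states $z_0$
  and $z_1$, with $p$ true at the $(t,0)$ and at $z_0$. At $(t,\ve)$,
  each agent says ``go'' or ``stop'', and agent $0$ also names a
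  successor $t'$ of $t$. The outcome is $(t',1-\ve)$ if ``go'' is said
  by agent $0$ or by an agent $i\geqslant1$ with $t\in V(p_i)$, and is
  $z_\ve$ otherwise. Then $\mu$ defines $S\times\{0,1\}$. At
  $(t,\ve)$, an agent $i\geqslant1$ can force a change iff
  $t\in V(p_i)$, so this is when $B_i$ holds. As in the proof of
  Lemma~\ref{lem:ctl}, it follows from Lemma~\ref{lem:rel} that
  $\vp^\dagger$ holds at $(s,0)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

One variable and the connective $\Diamond$ account for the full
complexity of satisfiability in all four logics. The restrictions in
Theorems~\ref{thm:main-ctl} and~\ref{thm:main-atl} cannot be
tightened, in the following sense.
\begin{itemize}
\item The variable is needed, since the variable-free fragments are in
  P~\cite{RS18}.
\item For \CTLs\ and \ATLs, depth two cannot be replaced by depth one,
  nor $\Diamond$ by $\X$, even with unlimited variables. These
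  fragments are in PSPACE, which differs from 2EXPTIME.
\item For \CTL\ and \ATL, replacing $\Diamond$ by $\X$ is impossible
  unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$. The same holds for
  dropping either of $\forall\Diamond$ and $\forall\Box$ in \CTL.
\item For \CTL, and for \ATL\ with fixed agents, depth cannot be
  bounded. As in~\cite{Halpern95}, single-variable formulas of bounded
  depth fall into finitely many equivalence classes, and the class of
  a formula can be computed bottom-up from a fixed table. These
  fragments are thus in P.
\end{itemize}

Our translations, like those of~\cite{RS18}, preserve satisfiability
and are not equivalences. The translation $\vp\mapsto\vp^*$ follows
the structure of the formula and keeps its set of operators. Those of
Theorems~\ref{thm:main-ctl} and~\ref{thm:main-atl}, in contrast, pass
through the hardness results of~\cite{Lueck18} and~\cite{ALM03}. It
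would be interesting to have a translation of \CTLs\ into
$\CTLs(\{\Diamond\},1,2)$ defined directly by recursion on formulas.
We also leave open whether depth three is optimal in
Theorem~\ref{thm:agents}.

\end{document}
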